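# BREAKDOWN BOUNDS FOR WEIGHTED QUANTILE REGRESSION WITH DATA-DEPENDENT WEIGHTS

Claude

*Autonomous unpublished manuscript*

### Abstract

Weighted quantile regression (WQR) averages slopes fitted separately at several quantile levels. We ask how many outlying responses it can tolerate when the levels and the nonnegative weights may depend on the data in any way. The key quantity is $m_X$, the $\ell_1$ breakdown number of the centered design without an intercept. On every design, rescaling the weights on a fine enough grid of levels attains the smaller of $m_X$ and the classical bound for equivariant estimates. On a fixed grid, under the usual conditions, the rescaling leaves the limit distribution of WQR unchanged. With one covariate, or on a centrally symmetric design, no equivariant weighting does better by more than two observations. For every $n\times p$ design of rank $p$ we prove $(m_X-1)/n\le 0.239\ldots+C/p$, where the leading constant and the order $1/p$ are both sharp. So on symmetric designs with many covariates, no weighting tolerates appreciably more than 23.9% of outliers. Symmetry cannot be dropped from the optimality result. We give planar designs on which two outliers destroy every regression quantile and every composite estimate, while a weighted average tolerates a positive fraction of outliers.

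*Key words:* Weighted quantile regression, Breakdown point, Composite quantile regression, Fixed design, $\ell_1$ decoding.

## 1 Introduction

Responses in regression data are often contaminated, and quantile regression (QR; Koenker and Bassett, 1978) is a standard protection. Since a single level can be inefficient, several are usually combined. Composite quantile regression (CQR; Zou and Yuan, 2008) adds the loss functions, and Bradic, Fan and Wang (2011) weight them. Another approach averages the separately fitted slopes (Koenker and Portnoy, 1987; Zhao and Xiao, 2014). The weighted quantile regression (WQR) of Xiong and Tian (2019) is such an average, with weights taken from the sparsity function. They study its efficiency, and in their analysis of the mammals data they find it less affected by outliers than CQR.

This raises the question of how resistant to outliers a weighted average of regression quantiles can be made. For a single median regression, the breakdown point under response outliers is known (He, Jurečková, Koenker and Portnoy, 1990; Ellis and Morgenthaler, 1992; Mizera and Müller, 1999). For Gaussian designs, Dwork, McSherry and Talwar (2007) found the threshold $0.239\ldots$ for exact recovery by $\ell_1$ fitting. Benyamini, Kroó and Pinkus (2012) study the analogous constant for function spaces. These results concern one fixed loss function. They do not limit an average whose weights can move away from the damaged levels, or can make damaged slopes cancel. Nonconvex methods such as least median of squares (Rousseeuw, 1984) reach 50% on designs in general position, but they are not built from regression quantiles.

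We first construct a rescaled WQR. On a fine enough grid it is, to within one observation, at least as resistant as every equivariant weighted CQR on every design. On some designs it tolerates a positive fraction of outliers although median regression fails with one. Second, we show that no equivariant choice of levels and nonnegative weights improves on it by more than two observations, provided that $p=1$ or the design is centrally symmetric. Third, we show that no design raises $(m_X-1)/n$ above the Gaussian constant by more than $O(1/p)$. This extends the negative half of the theorem of Dwork, McSherry and Talwar from Gaussian matrices to all matrices. We know of no earlier versions of these three results.

Section 2 presents the estimate and the theorems. Section 3 works out three designs, the last of which shows that the symmetry condition cannot be removed. Section 4 is a discussion, and the proofs of the theorems are in the Appendix.

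## 2 Rescaled Weighted Quantile Regression and Its Properties

Consider the linear model
$$Y_i=\alpha+x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Centering the covariates does not change any slope, so we take $\sum_i x_i=0$. The $n\times p$ matrix $X$ with rows $x_i^T$ is assumed to have rank $p$. A *regression quantile* at level $\tau\in(0,1)$ is any minimizer $(c,b)$ of
$$\sum_{i=1}^n\rho_\tau(Y_i-c-x_i^Tb),\qquad \rho_\tau(r)=r_+-(1-\tau)r. \tag{2}$$

Let $\hat\beta_k$ be the slope at level $\tau_k=k/(K+1)$. For errors with distribution function $F$ and density $f$, the estimate of Xiong and Tian is
$$\hat\beta_{WQR}=\sum_{k=1}^K w_k^*\hat\beta_k,\qquad w_k^*\propto\frac{f(F^{-1}(\tau_k))}{\sqrt{\tau_k(1-\tau_k)}},\qquad \sum_k w_k^*=1. \tag{3}$$

We allow much more freedom. A *WQR rule* is any map $T$ such that $T(Y)$ is a convex combination of regression quantile slopes of $Y$. A *CQR rule* returns the slope of a minimizer of $\sum_k w_k\sum_i\rho_{\tau_k}(Y_i-c_k-x_i^Tb)$, with all $w_k>0$. In both cases the number of levels, the levels, the weights and the choice among minimizers may depend arbitrarily on the data. An estimate is *equivariant* if $T(Y+c\mathbf 1+Xb)=T(Y)+b$ for all $c$ and $b$.

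The *breakdown number* of $T$ at $Y$ is
$$B(T,Y)=\min\big\{m:\ \sup\{\|T(Y')\|: Y'\text{ differs from }Y\text{ in at most }m\text{ entries}\}=\infty\big\},$$
and $B(T,Y)/n$ is the breakdown point. The design is never contaminated. Two numbers attached to it appear throughout:
$$m_X=\min\Big\{|S|:\ \sum_{i\in S}|x_i^Tv|\ge\tfrac12\|Xv\|_1\text{ for some }v\ne0\Big\},\qquad m_E=\Big\lceil\frac{n-N_X}{2}\Big\rceil. \tag{4}$$
Here $N_X$ is the largest number of design points on an affine hyperplane. The number $m_X$ is the quantity of He et al. (1990) for median regression through the origin, evaluated at the centered design. The number $m_E$ is the classical bound for equivariant estimates (Müller, 1995).

The efficiency bounds of Xiong and Tian are limits as $K\to\infty$. With fixed weights, the breakdown point vanishes in that limit.

**Proposition 1** *Let $T=\sum_kw_k\hat\beta_k$ with fixed positive weights summing to one, as in (3), and let $m=\lfloor n/(K+1)\rfloor+1$. If some open half-space $\{x:x^Tv>0\}$ contains at least $m$ design points, then $B(T,Y)\le m$ for every $Y$.*

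To repair this, let $s(b)$ be the length of the shortest closed interval containing $n-m_E+1$ of the numbers $Y_i-x_i^Tb$. This is the criterion of Rousseeuw (1984), but we only evaluate it at $K$ points. Take any preliminary weights $\hat w_k\in[1/n,1]$, for example plug-in estimates of $w_k^*$ truncated below at $1/n$. The *rescaled WQR* estimate is
$$\hat\beta_R=\sum_{k=1}^K\tilde w_k\hat\beta_k,\qquad \tilde w_k\propto\frac{\hat w_k}{s(\hat\beta_k)},\qquad\sum_k\tilde w_k=1. \tag{5}$$
If some $s(\hat\beta_k)$ vanish, we take $\tilde w_k\propto\hat w_k1\{s(\hat\beta_k)=0\}$. The extra cost is one sort per level. The estimate is equivariant if the $\hat w_k$ are invariant and ties in (2) are broken lexicographically.

The rescaling costs no asymptotic efficiency.

**Theorem 1** *Fix $K$. Suppose that the errors are iid, that $F$ is continuous, and that $F$ has a continuous positive density near each $F^{-1}(\tau_k)$. Suppose also that $n^{-1}X^TX$ has a positive definite limit, $\max_i\|x_i\|=o(\sqrt n)$, and $\hat w_k\to w_k^*$ in probability. Then*
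$$\sqrt n\,(\hat\beta_R-\hat\beta_{WQR})\to0\quad\text{in probability}.$$

### 2.1 Finite sample breakdown

**(1) What the rescaled WQR attains**

**Theorem 2** *For every design, every $Y$ and every $K$,*
$$B(\hat\beta_R,Y)\ge\min\Big\{m_E,\ m_X-\Big\lceil\frac{n}{\sqrt{K+1}}\Big\rceil\Big\}.$$
*Moreover, there is a $K_0$ depending only on $X$ such that $B(\hat\beta_R,Y)\ge\min\{m_E,m_X\}$ for all $K\ge K_0$ and all $Y$.*

The reason is that fewer than $m_X$ outliers always leave an interval of levels undamaged. The interval moves with the signs of the outliers, so a level fixed in advance need not lie in it. The weights in (5) find it automatically.

**(2) What no weighting can exceed**

The design is *symmetric* if $(-x_1,\dots,-x_n)$ is a permutation of $(x_1,\dots,x_n)$.

**Theorem 3** *The following hold for every $Y$.*

*(a) On every design, each equivariant estimate has $B(T,Y)\le m_E$.*

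*(b) On every design, replacing $m_X+1$ responses can send the slopes of all regression quantiles to infinity, uniformly in the level. Each CQR rule has $B(T,Y)\le m_X+1$.*

*(c) If $p=1$, each WQR rule has $B(T,Y)\le m_X+1$. If the design is symmetric, each WQR rule has $B(T,Y)\le m_X+2$.*

Part (a) is known and is included for completeness. When $p=1$ or the design is symmetric, Theorems 2 and 3 identify the best breakdown number of an equivariant WQR rule as $\min\{m_E,m_X\}$, to within two observations. On other designs, part (b) shows that an average can survive $m_X+1$ outliers only through cancellation between diverging slopes.

### 2.2 Random designs

Let the covariates be drawn independently from a law $P$ on $\mathbb R^p$ and then centered. Assume that $P$ has a finite mean and gives no mass to any affine hyperplane. For a unit vector $v$, put $W_v=|v^T(x-Ex)|$ with $x\sim P$, and choose $\theta_v$ so that $E[W_v1(W_v>\theta_v)]=EW_v/2$. Define
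$$\kappa(P)=\min_{\|v\|=1}\Pr(W_v>\theta_v).$$

**Theorem 4** *Under these assumptions, with $p$ fixed, $m_X/n\to\kappa(P)\le 1/2$ and $m_E/n\to1/2$ almost surely. If $P$ is also centrally symmetric, then almost surely*
$$\frac1n\sup_{T,\,Y}B(T,Y)\to\kappa(P),$$
*where the supremum is over all WQR rules and all response vectors.*

For every nondegenerate normal law, $\kappa(P)$ equals
$$\kappa=\Pr\big(|Z|>\sqrt{2\log2}\big)=0.2390\ldots,\qquad Z\sim N(0,1).$$

### 2.3 A ceiling for the multivariate model

One may hope to do much better than $\kappa$ by choosing the design. With many covariates, no choice makes $m_X$ much larger.

**Theorem 5** *There is an absolute constant $C$ such that every $n\times p$ matrix of rank $p$, centered or not, satisfies*
$$\frac{m_X-1}{n}\le\kappa+\min\Big\{\frac{3}{\sqrt p},\ \frac Cp\Big\}. \tag{6}$$
*For the uniform law $P_p$ on the unit sphere of $\mathbb R^p$, $p\ge2$,*
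$$\kappa(P_p)=\kappa+\frac1{4p}\sqrt{\frac{\log2}{\pi}}+O(p^{-2}). \tag{7}$$

The content of the theorem is (6). The elementary expansion (7), together with Theorem 4, shows that neither $\kappa$ nor the order $1/p$ can be improved.

By Theorem 3, the breakdown point is at most $\kappa+C/p+3/n$ for every WQR rule on a symmetric design, and for every CQR rule on any design. There is also a consequence for error correction. Minimizing $\|Y-Xb\|_1$ recovers $b$ uniquely from every corruption of $k$ entries of $Xb$ only if $k<m_X$. So no coding matrix lets $\ell_1$ decoding correct more than a fraction $\kappa+C/p$ of adversarial errors.

## 3 Examples

**(1) Example 1: Equally spaced covariate**

Let $p=1$, with the $x_i$ equally spaced on $[-1,1]$, and let $n\to\infty$. Median regression has limiting breakdown point $1/4$ (Ellis and Morgenthaler, 1992), while $m_X/n\to1-1/\sqrt2$. In Appendix A.6 we show that, for odd $K\ge3$,
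$$\liminf_{n\to\infty}\ \inf_Y\frac{B(\hat\beta_R,Y)}n\ge1-\Big\{\frac12+\frac1{4(K+1)^2}\Big\}^{1/2}. \tag{8}$$
Table 1 shows that the values of $K$ used by Xiong and Tian already come close to the optimum.

Table 1: Bounds on the limiting breakdown point for an equally spaced covariate.

| | $K=3$ | $K=5$ | $K=9$ | $K=19$ |
|---|---|---|---|---|
| Fixed weights (3), at most | 0.2500 | 0.1667 | 0.1000 | 0.0500 |
| Rescaled weights (5), at least | 0.2819 | 0.2879 | 0.2911 | 0.2924 |
| Any WQR rule, at most | 0.2929 | 0.2929 | 0.2929 | 0.2929 |

**(2) Example 2: One leverage point**

Before centering, place $N$ points at $-1$, $2N$ at $0$, $N$ at $1$, and one at $2N+\frac12$. The last point carries more than half of $\sum_i|x_i|$, so one outlier there breaks median regression.

After centering, the four sites are $-\frac32,-\frac12,\frac12$ and $2N$, and the absolute values sum to $5N$. Hence $m_X=1+\lceil N/3\rceil$ and $m_E=N+1$. On a fine enough grid, the breakdown point of the rescaled WQR tends to $1/12$, against $1/n$ for median regression.

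**(3) Example 3: An asymmetric design where cancellation helps**

Take $p=2$, $n=10N+2$, and the centered design of Table 2. The last two rows are used in the proof.

Table 2: The design of Example 3.

| Site | $(-1,-1)$ | $(0,-1)$ | $(1,-1)$ | $(0,1)$ | $(2N,3N)$ | $(-2N,3N)$ |
|---|---|---|---|---|---|---|
| Number of points | $N$ | $6N$ | $N$ | $2N$ | 1 | 1 |
| $a^{(1)}$ | $1/2$ | $1$ | $1/2$ | $1/2$ | $1$ | $1$ |
| $a^{(2)}$ | $5/6$ | $0$ | $1/6$ | $0$ | $1/3$ | $0$ |

**Theorem 6** *On this design, for every $Y$, two outliers can send all regression quantile slopes to infinity, and every CQR rule has $B(T,Y)\le2$. Nevertheless, some equivariant WQR rule has $B(T,Y)>N/8$ for every $Y$.*

## 4 Discussion

Weights that depend on the data can serve robustness as well as efficiency. Dividing the sparsity weights by a residual scale keeps the limit law of WQR on any fixed grid. As the grid is refined, the breakdown point approaches the best possible for an equivariant WQR rule, provided that $p=1$ or the design is symmetric. On symmetric designs with many covariates, that best value cannot appreciably exceed 23.9%.

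Our results concern outliers in the response only. We have not determined the best breakdown number of WQR rules on general asymmetric designs with $p\ge2$. Theorem 6 shows that it can be far above $m_X$, and we do not know whether it can stay above $\kappa$ by a fixed amount as $p\to\infty$. We have also not tried to optimize the constant $C$ in (6).

## References

[1] Ball, K. (1989). Volumes of sections of cubes and related problems. *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376, 251–260.

[2] Benyamini, Y., Kroó, A. and Pinkus, A. (2012). $L^1$-approximation and finding solutions with small support. *Constr. Approx.*, 36, 399–431.

[3] Bradic, J., Fan, J. and Wang, W. (2011). Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. *J. R. Statist. Soc. B*, 73, 325–349.

[4] Dwork, C., McSherry, F. and Talwar, K. (2007). The price of privacy and the limits of LP decoding. *Proc. 39th ACM STOC*, 85–94.

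[5] Ellis, S. P. and Morgenthaler, S. (1992). Leverage and breakdown in $L_1$ regression. *J. Am. Statist. Ass.*, 87, 143–148.

[6] Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65, 612–625.

[7] He, X., Jurečková, J., Koenker, R. and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica*, 58, 1195–1214.

[8] Kent, J. T. and Tyler, D. E. (1988). Maximum likelihood estimation for the wrapped Cauchy distribution. *J. Appl. Statist.*, 15, 247–254.

[9] Koenker, R. (2005). *Quantile Regression*. Cambridge University Press.

[10] Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, 46, 33–50.

[11] Koenker, R. and Portnoy, S. (1987). L-estimation for linear models. *J. Am. Statist. Ass.*, 82, 851–857.

[12] Mizera, I. and Müller, C. H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. *Ann. Statist.*, 27, 1164–1177.

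[13] Müller, C. H. (1995). Breakdown points for designed experiments. *J. Statist. Plann. Inference*, 45, 413–427.

[14] Rousseeuw, P. J. (1984). Least median of squares regression. *J. Am. Statist. Ass.*, 79, 871–880.

[15] Xiong, W. and Tian, M. (2019). Weighted quantile regression theory and its application. *Journal of Data Science*, 17.

[16] Zhao, Z. and Xiao, Z. (2014). Efficient regressions via optimally combining quantile information. *Econometric Theory*, 30, 1272–1314.

[17] Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *Ann. Statist.*, 36, 1108–1126.

## Appendix

### A.1 Preliminaries, Proposition 1 and Theorem 1

Put $L(c,b)=\sum_i(Y_i-c-x_i^Tb)_+$. Since the design is centered, the objective (2) equals $L(c,b)+n(1-\tau)(c-\bar Y)$. Every regression quantile $(c,b)$, at any level, satisfies for all $b'$
$$L(c,b)\le L(c,b'), \tag{A1}$$
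$$\min_i(Y_i-x_i^Tb')\le c\le\max_i(Y_i-x_i^Tb'), \tag{A2}$$
$$\|Xb\|_1\le2\sum_i|Y_i-c|. \tag{A3}$$
The first is immediate. If $c$ exceeded $c'=\max_i(Y_i-x_i^Tb')$, then $(c',b')$ would have a smaller objective, because $L(c',b')=0$. The lower bound in (A2) follows by replacing $(Y,\tau)$ with $(-Y,1-\tau)$. For (A3), the sum of absolute residuals is $2L(c,b)-n(\bar Y-c)$. By (A1) it is at most $\sum_i|Y_i-c|$, and the triangle inequality applies.

Call $a\in[0,1]^n$ *balanced* if $\sum_ia_ix_i=0$ and its mean $\bar a$ lies in $(0,1)$. For $u\in[0,1]$ put $\ell_u(r)=r_+-ur$, so that $\min(u,1-u)|r|\le\ell_u(r)\le|r|$. The next lemma is a form of linear programming duality for QR.

**Lemma 1** *If $a$ is balanced, the regression quantiles at level $1-\bar a$ are exactly the minimizers of $\sum_i\ell_{a_i}(Y_i-c-x_i^Tb)$.*

*Proof.* The two objectives differ by $\sum_i(a_i-\bar a)(Y_i-c-x_i^Tb)=\sum_i(a_i-\bar a)Y_i$, which does not involve $(c,b)$. ∎

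**Proof of Proposition 1.** Let $S$ index $m$ points with $x_i^Tv>0$, and put $\Delta=\sum_Sx_i$. Let $(c,b)$ be a regression quantile of the response vector $1_S$. By (A2), $0\le c\le1$, so
$$L(c,b)\ge m(1-c)-\Delta^Tb=L(c,0)-\Delta^Tb.$$
By (A1), $\Delta^Tb\ge0$, and equality forces $(c,0)$ to be a regression quantile at the same level. At level $\tau_K$ this would give $c=1$, because $m>n(1-\tau_K)$. That contradicts (A2) with $b'$ a small positive multiple of $v$. So $\Delta^Tb>0$ at level $\tau_K$.

Now use the responses $Y+t1_S$ and let $t\to\infty$. The $K$ fits, divided by $t$, are bounded by (A2) and (A3). Along a subsequence they converge to regression quantiles of $1_S$ at the same levels. Along it, $\Delta^TT(Y+t1_S)/t$ has a positive limit. ∎

**Proof of Theorem 1.** Under the stated conditions each $\hat\beta_k-\beta$ is $O_p(n^{-1/2})$ (Koenker, 2005, Theorem 4.1). Hence
$$|s(\hat\beta_k)-s(\beta)|\le2\max_i\|x_i\|\,\|\hat\beta_k-\beta\|=o_p(1).$$
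The interval defining $s(\beta)$ contains more than half of the numbers $\alpha+\varepsilon_i$. By the Glivenko–Cantelli theorem and the uniform continuity of $F$, $s(\beta)$ is bounded away from zero in probability. Therefore $\tilde w_k\to w_k^*$ in probability, and
$$\sqrt n(\hat\beta_R-\hat\beta_{WQR})=\sum_k(\tilde w_k-w_k^*)\sqrt n(\hat\beta_k-\beta)=o_p(1).\qquad∎$$

### A.2 Proof of Theorem 2

Let $Y'$ agree with $Y$ outside a set $S$ with $|S|<\min(m_E,m_X)$, and put $G=S^c$. All fits refer to $Y'$. "Bounded" means bounded by a constant depending only on $X$, $Y$ and $K$.

*Step 1: one bounded level suffices.* The set $G$ has at least $n-m_E+1$ elements. Any $n-m_E+1$ indices include at least $n-2m_E+2\ge N_X+1$ from $G$, and the corresponding design points do not lie on an affine hyperplane. So there are $k_1,k_2>0$, depending only on $X$ and $Y$, with
$$k_1\|b\|-k_2\le s(b)\le k_2(1+\|b\|)\qquad\text{for all }b. \tag{A4}$$
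From (5) and $1/n\le\hat w_k\le1$ we get $\sum_k\tilde w_ks(\hat\beta_k)\le nK\min_ks(\hat\beta_k)$. With (A4), this shows that $\hat\beta_R$ is bounded whenever $\min_k\|\hat\beta_k\|$ is.

*Step 2: an interval of balanced vectors.* Since $|S|<m_X$, compactness gives a $\delta\in(0,1)$ such that
$$\sum_S|x_i^Tv|\le\tfrac12(1-\delta)\|Xv\|_1\qquad\text{for all }v. \tag{A5}$$
Equivalently, $\sum_S|x_i^Tv|\le\lambda\sum_G|x_i^Tv|$ with $\lambda=(1-\delta)/(1+\delta)$. The right side is the support function of the convex set $\{\sum_G\sigma_ix_i:|\sigma_i|\le\lambda\}$. Hence any signs $(\sigma_i)_{i\in S}$ extend to a vector $\sigma\in\mathbb R^n$ with $\sum_i\sigma_ix_i=0$ and $|\sigma_i|\le\lambda$ on $G$.

Let $\sigma$ extend the signs of $(Y_i')_{i\in S}$, counting zero as negative, and let $\sigma'$ extend the all-plus pattern. For $|\mu|<\delta$ put
$$a=\tfrac12\{\mathbf 1+\sigma+\mu(\mathbf 1-\sigma')\}.$$
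Since $\lambda+\delta(1+\lambda)=1$, we have
$$\sum_ia_ix_i=0,\qquad a_i=1(Y_i'>0)\text{ on }S,\qquad 0<a_i<1\text{ on }G. \tag{A6}$$
As $\mu$ varies, $\bar a$ covers an open subinterval of $(0,1)$ of length at least
$$\delta(1-\lambda)\frac{|G|}n=\frac{2\delta^2}{1+\delta}\,\frac{|G|}n. \tag{A7}$$

*Step 3: a bounded level.* If (A7) exceeds $1/(K+1)$, choose $\mu$ so that $\bar a=1-\tau_k$ for some $k$. At $(c,b)=(0,0)$ the objective in Lemma 1 is at most $\|Y\|_1$, because the terms in $S$ vanish. So every regression quantile at level $\tau_k$ satisfies
$$\min(a_i,1-a_i)\,|Y_i-c-x_i^Tb|\le\|Y\|_1,\qquad i\in G.$$
The vector $a$ can be chosen as a function of $S$ and the sign pattern, of which there are finitely many. Since $|G|>N_X$, the slope $\hat\beta_k$ is bounded. Taking $K_0$ large enough for all the finitely many sets $S$ proves the second assertion.

*Step 4: a given $K$.* Let $r=\lceil n/\sqrt{K+1}\rceil$ and $|S|\le m_X-1-r$. For $v\ne0$, the $m_X-1$ largest of the $|x_i^Tv|$ sum to less than $\|Xv\|_1/2$. The others then sum to more than $\|Xv\|_1/2$, so each of the $m_X-1$ largest exceeds $\|Xv\|_1/(2n)$. Removing $r$ of them shows that (A5) holds with $\delta=r/n$. Also $m_X-1<n/2$, so $|G|/n>\frac12+\delta$. Thus (A7) exceeds $\delta^2\ge1/(K+1)$. ∎

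### A.3 Proof of Theorem 3

Fix $v\ne0$ and $\theta>0$, and put $z=Xv$ and $M=\max_i|z_i|$. Let $S$ be a set with $|z_i|\ge\theta$ on $S$ and $|z_i|\le\theta$ on $G=S^c$. Suppose that
$$\gamma_0:=\sum_S|z_i|-\tfrac12\|z\|_1>0.$$
Split $S$ into $S_+$ and $S_-$ by the sign of $z_i$. Because $\sum_iz_i=0$,
$$\sum_{S_+}z_i-\sum_G(-z_i)_+=\sum_{S_-}|z_i|-\sum_G(z_i)_+=\gamma_0. \tag{A8}$$
In particular, $S_+$ and $S_-$ are nonempty. Define
$$\Delta_\pm=\pm\sum_{S_\pm}x_i,\qquad\gamma_1=\min_\pm\sum_{S_\pm}(|z_i|-\theta),\qquad\gamma=\frac12\max\Big\{\frac{\gamma_0\theta}{M+\theta},\ \min(\gamma_0,\gamma_1)\Big\}>0.$$
Let $Y^t_i=Y_i+tz_i1(i\in S)$.

**Lemma 2** *For all sufficiently large $t$, every regression quantile $(c,b)$ of $Y^t$, at every level, satisfies*
$$\max(\Delta_+^Tb,\ \Delta_-^Tb)\ge\gamma t,\qquad\|Xb\|_1\le2t(\|z\|_1+2n\theta).$$
*Moreover, $\|T(Y^t)\|\to\infty$ for every CQR rule.*

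*Proof.* Divide the responses and the fit by $t$. The responses are then within $\eta=\|Y\|_\infty/t$ of $z_i1(i\in S)$. By (A2) with $b'=Mv/(M+\theta)$,
$$|c|\le\frac{M\theta}{M+\theta}+\eta,$$
which is less than $\theta$ for large $t$. The bound on $\|Xb\|_1$ now follows from (A3).

Suppose that $c\ge0$. Then
$$L(c,b)\ge\sum_{S_+}(z_i-c)-\Delta_+^Tb-n\eta,$$
$$L(c,v)\le\sum_G(-z_i-c)_++n\eta\le\Big(1-\frac c\theta\Big)\sum_G(-z_i)_++n\eta.$$
Write $z_i-c=(1-c/\theta)z_i+(c/\theta)(z_i-\theta)$. By (A1) and (A8),
$$\Delta_+^Tb\ge\Big(1-\frac c\theta\Big)\gamma_0+\frac c\theta\gamma_1-2n\eta\ge2\gamma-\Big(\frac{\gamma_0}\theta+2n\Big)\eta.$$
This is at least $\gamma$ for large $t$, whatever the level. If $c\le0$, reflecting $(Y,v,\tau)$ to $(-Y,-v,1-\tau)$ gives the same bound for $\Delta_-^Tb$.

For a CQR rule, return to the original scale. Suppose that its slope $b$ stays bounded along a sequence $t\to\infty$. Eventually the residuals $r_i=Y_i^t-x_i^Tb$ are strictly ordered by group, with $S_+$ highest and $S_-$ lowest. The optimality conditions give numbers $a_{ki}\in[0,1]$, equal to 1 when $r_i>c_k$ and to 0 when $r_i<c_k$, such that
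$$\sum_ia_{ki}=n(1-\tau_k)\in(0,n),\qquad\sum_kw_k\sum_ia_{ki}z_i=0.$$
For each $k$, one of three cases holds.

- If $a_{ki}=0$ outside $S_+$, then $\sum_ia_{ki}z_i>0$.
- If $a_{ki}=1$ outside $S_-$, then $\sum_ia_{ki}z_i=\sum_i(a_{ki}-1)z_i>0$.
- Otherwise the ordering forces $a_{ki}=1$ on $S_+$ and $a_{ki}=0$ on $S_-$. Then $\sum_ia_{ki}z_i\ge\gamma_0>0$ by (A8).

This contradicts the second optimality condition. ∎

*Part (a).* Choose $b\neq0$ and $c$ so that $g=c\mathbf 1+Xb$ has $n-N_X$ nonzero entries. Write $g=g'+g''$, where each summand has at most $m_E$ nonzero entries. Equivariance gives $T(Y+tg')-T(Y-tg'')=tb$, so one of the two terms is unbounded.

*Part (b).* Take $v$ attaining $m_X$ in (4), and let $S$ index the $m_X+1$ largest $|z_i|$. The $m_X-1$ largest sum to less than $\|z\|_1/2$, and no single one exceeds $\|z\|_1/2$ because $\sum_iz_i=0$. So $z$ has at least $m_X+1$ nonzero entries. Hence $\theta=\min_S|z_i|>0$ and $\gamma_0>0$, and Lemma 2 applies.

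*Part (c).* If $p=1$, both $\Delta_+$ and $\Delta_-$ have the sign of $v$. By Lemma 2 all slopes diverge uniformly in that direction, and so do their convex combinations.

If the design is symmetric, the indices with $z_i\ne0$ form pairs with opposite covariates. Let $S$ consist of the $\lceil(m_X+1)/2\rceil$ pairs with the largest $|z_i|$. Then $|S|\le m_X+2$, $\gamma_0>0$ and $\Delta_+=\Delta_-$. So every WQR rule has $\Delta_+^TT(Y^t)\ge\gamma t$ for large $t$. ∎

### A.4 Proof of Theorem 4

Let $Q_v$ be the quantile function of $W_v$, and put
$$\Gamma(v,u)=\int_{1-u}^1Q_v-\frac12\int_0^1Q_v.$$
This function is continuous, is strictly increasing in $u$, and vanishes at $u=\Pr(W_v>\theta_v)\le1/2$. So $\max_{\|v\|=1}\Gamma(v,u)$ is negative for $u<\kappa(P)$ and positive for $u>\kappa(P)$.

Let $\Gamma_n$ be the same function for the centered empirical law. Almost surely that law converges in the Wasserstein-1 distance to the law of $x-Ex$, so $\Gamma_n\to\Gamma$ uniformly. Since $m_X$ is the least $m$ with $\max_v\Gamma_n(v,m/n)\ge0$, we get $m_X/n\to\kappa(P)$. Also $N_X=p$ almost surely, so $m_E/n\to1/2$. Theorem 2 now gives the lower bound in the last assertion.

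For the upper bound, take a minimizing $v$ and any $u\in(\kappa(P),1)$. Choose $\theta>0$ with $\Pr(W_v>\theta)=u$, and let $S=\{i:|z_i|>\theta\}$. Almost surely $|S|/n\to u$ and $\gamma_0/n\to\Gamma(v,u)>0$. By symmetry,
$$\gamma_1/n\to\tfrac12E(W_v-\theta)_+>0,\qquad\Delta_+-\Delta_-=\sum_Sx_i=o(n).$$
Also $\min_{\|b\|=1}\|Xb\|_1/n$ has a positive limit. Lemma 2 therefore gives $\|b\|\le k_3t$, with $k_3$ independent of $n$. For all large $n$, every $Y$, and all sufficiently large $t$, every regression quantile slope of $Y^t$ satisfies
$$\Delta_+^Tb\ge\gamma t-k_3t\|\Delta_+-\Delta_-\|\ge\gamma t/2.$$
Thus $B(T,Y)\le|S|$ for every WQR rule. Let $u$ decrease to $\kappa(P)$ along a sequence. ∎

### A.5 Proof of Theorem 5

We use two published results.

*Radial isotropic position* (Kent and Tyler, 1988; see also Forster, 2002). Let $y_1,\dots,y_{n'}$ be nonzero vectors in $\mathbb R^d$. Suppose that each subspace $V$ with $0<\dim V<d$ contains fewer than $n'\dim V/d$ of them. Then, for some invertible $A$, the unit vectors $u_i=Ay_i/\|Ay_i\|$ satisfy $(d/n')\sum_iu_iu_i^T=I_d$.

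*Geometric Brascamp–Lieb inequality* (Ball, 1989), in Gaussian form. Suppose that unit vectors satisfy $q\sum_iu_iu_i^T=I_d$, and let $g\sim N(0,I_d)$ and $Z\sim N(0,1)$. Then $E\prod_ih_i(u_i^Tg)^q\le\prod_i\{Eh_i(Z)\}^q$ for all measurable $h_i\ge0$.

**Lemma 3** *There are a random vector $v$, nonzero almost surely, a set $I$, and constants $\omega_i>0$ with $\sum_I\omega_i=n$, that have the following properties. The coordinate $z_i=x_i^Tv$ is zero for $i\notin I$, and equals $\omega_iZ_i$ with $Z_i\sim N(0,1)$ for $i\in I$. For any Borel sets $A_i$, the variable $R=n^{-1}\sum_I1(Z_i\in A_i)$ satisfies*
$$\operatorname{Var}R\le\frac1{4p},\qquad\Pr\{\pm(R-ER)\ge y\}\le e^{-2py^2}\quad(y>0).$$

*Proof.* Among the proper subspaces $U$ of $\mathbb R^p$, including $\{0\}$, that minimize $\#\{i:x_i\notin U\}/(p-\dim U)$, take one of largest dimension. Put $I=\{i:x_i\notin U\}$, $n'=|I|$, $d=p-\dim U$ and $q=d/n'$. Comparison with the subspace $\{0\}$ gives $q\ge p/n$.

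Let $y_i$, $i\in I$, be the projections of the $x_i$ on $U^\perp$. If $V\subset U^\perp$ and $0<\dim V<d$, then by the choice of $U$ more than $(d-\dim V)n'/d$ points lie outside $U+V$. So the $y_i$ can be put in radial isotropic position by some $A$. Take $v=A^Tg$ with $g$ standard normal on $U^\perp$. Put $\omega_i=\|Ay_i\|$ and $Z_i=u_i^Tg$, and scale $A$ so that $\sum_I\omega_i=n$.

Apply the Brascamp–Lieb inequality to $h_i=\exp[\lambda\{1_{A_i}-\Pr(Z\in A_i)\}/(nq)]$, followed by Hoeffding's lemma. For every real $\lambda$,
$$Ee^{\lambda(R-ER)}\le\exp\Big(\frac{\lambda^2n'}{8n^2q}\Big)\le\exp\Big(\frac{\lambda^2}{8p}\Big).$$
Both bounds follow. ∎

**Proof of (6).** Put $k=m_X-1$ and $u=k/n$. We may assume that $u>\kappa$. Take $z$ from Lemma 3, put $W=\|z\|_1/n$, and let $t$ be the $(k+1)$th largest of the $|z_i|$. We have $EW=\sqrt{2/\pi}$, and Minkowski's inequality gives $EW^2\le1$ and $EW^4\le3$. The $k$ largest $|z_i|$ sum to less than $nW/2$, so
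$$W/2\le t\le W/(2\kappa). \tag{A9}$$

*Step 1: reduction to a covariance.* For every set $S$,
$$\sum_S|z_i|\le\sum_i(|z_i|-t)_++t|S|\le nW/2+t(|S|-k).$$
Take $S=\{i\in I:|Z_i|>\sqrt{2\log2}\}$ and $R=|S|/n$. Since $E[|Z|1(|Z|>\sqrt{2\log2})]=E|Z|/2$, the left side has the same mean as $nW/2$. Hence $E[t(R-u)]\ge0$. As $ER\le\kappa$ and $Et\ge(2\pi)^{-1/2}$,
$$u-\kappa\le\frac{\operatorname{Cov}(t,R)}{Et}\le\Big(\frac{\pi\operatorname{Var}t}{2p}\Big)^{1/2}. \tag{A10}$$
By (A9), $\operatorname{Var}t\le1/(4\kappa^2)$, which gives the bound $3/\sqrt p$. It remains to show that $\operatorname{Var}t=O(1/p)$ with an absolute constant.

*Step 2: a lower bound on a density.* For $y\ge0$, let $R(y)=n^{-1}\#\{i:|z_i|>y\}$ and $H(y)=ER(y)$. Note that $t>y$ exactly when $R(y)>u$. Since $t>0$ almost surely, $H(0)>u$. So $H(y_0)=u$ for some $y_0>0$, and Markov's inequality gives $y_0\le1/\kappa<5$.

By the Paley–Zygmund inequality, $W>EW/2$ with probability at least $1/(2\pi)$. On that event $t>1/6$, by (A9). Hence $H(1/6)\ge\kappa/(2\pi)>0.038$. Indices with $\omega_i<1/18$ contribute at most $\Pr(|Z|>3)<0.003$ to $H(1/6)$, and indices with $\omega_i>100$ contribute at most $0.01$. So at least $0.025n$ indices have $\omega_i\in[1/18,100]$. With $\varphi$ the standard normal density, it follows that
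$$-H'(y)=\frac1n\sum_I\frac2{\omega_i}\varphi\Big(\frac y{\omega_i}\Big)\ge c_0\qquad(0<y\le6)$$
for an absolute constant $c_0>0$.

*Step 3: concentration of $t$.* Let $0<y\le1$. Apply Lemma 3 to $R(y_0+y)$, and also to $R(y_0-y)$ if $y\le y_0$. This gives
$$\Pr(|t-y_0|>y)\le2e^{-2pc_0^2y^2}.$$
By (A9), $E(t-y_0)^4$ is bounded by an absolute constant. Therefore
$$\operatorname{Var}t\le\int_0^14y\,e^{-2pc_0^2y^2}\,dy+\big\{2e^{-2pc_0^2}E(t-y_0)^4\big\}^{1/2}=O(1/p).$$
Substituting in (A10) proves (6). ∎

**Proof of (7).** Under $P_p$, the variable $W_v$ has density proportional to $(1-w^2)^{(p-3)/2}$ on $(0,1)$. Substitute $1-w^2=e^{-y^2/(p-1)}$ with $y>0$. The measure $w(1-w^2)^{(p-3)/2}dw$ becomes a multiple of $ye^{-y^2/2}dy$, so $\theta_v$ corresponds to $y_*=\sqrt{2\log2}$. The density of $y$ is proportional to $\varphi(y)\psi(y^2/(p-1))$, where
$$\psi(r)=\{r/(1-e^{-r})\}^{1/2}=1+r/4+O(r^2)$$
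uniformly in $r>0$. Hence
$$\kappa(P_p)=\kappa+\frac{\operatorname{Cov}\{Z^2,1(|Z|>y_*)\}}{4p}+O(p^{-2}).$$
The covariance equals $2y_*\varphi(y_*)=\sqrt{(\log2)/\pi}$. ∎

### A.6 Proofs for the examples

**Proof of (8).** By Steps 1 and 3 of A.2, it suffices to find $a$ satisfying (A6) with $\bar a$ on the grid. Suppose that $ne_1$ replaced responses are positive and $ne_2$ are not. Let $e=e_1+e_2$ be below the right side of (8) by a fixed amount, and put $d=e_1-e_2$. Choose as $\bar a$ the grid point nearest to $\frac12+d$, and let $D$ be its distance from $\frac12+d$. Since $K\ge3$ is odd and $e<0.3$,
$$D\le\min\Big\{|d|,\ \frac1{2(K+1)}\Big\},\qquad e_1<\bar a<1-e_2.$$

Consider the polytope of vectors $a\in[0,1]^n$ that have this mean and the values prescribed by (A6) on $S$. Put all the remaining mass on the leftmost points of $G$. Up to rounding, each of the leftmost $n(\bar a-e_1)$ ones then has at most $ne_2$ zeros to its left. The other $ne_1$ ones contribute no more than the $ne_1$ rightmost design points. Hence
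$$\frac4n\sum_ia_ix_i\le1-(1-2e_1)^2-(1-2e_2)^2+4D^2+O(1/n).$$
The right side equals $1-2(1-e)^2-2d^2+4D^2+O(1/n)$. It is negative for large $n$, because $4D^2-2d^2\le2D^2\le1/\{2(K+1)^2\}$. By symmetry, using the rightmost points of $G$ gives a positive sum. So $\sum_ia_ix_i$ vanishes at a point in the relative interior of the polytope, and that point satisfies (A6). ∎

**Proof of Theorem 6.** Take $v=(1,0)^T$, and let $S$ index the two leverage points. They carry $4N$ of $\|Xv\|_1=6N$, so Lemma 2 gives the first two assertions.

Each solution set of (2) is the convex hull of some vertices of the finite arrangement of hyperplanes $\{(c,b):c+x_i^Tb=Y_i\}$. So the convex hull of all regression quantile slopes is a polytope. Let $T$ be the lexicographically smallest minimizer of $s(b)$ over it. This is an equivariant WQR rule. Here $N_X=8N$ and $m_E=N+1$. By (A4), it suffices to show that the polytope contains a bounded point whenever at most $N/8$ responses are replaced.

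The vectors $a^{(1)}$ and $a^{(2)}$ of Table 2 are balanced. Suppose that we overwrite their entries by zeros or ones at the replaced points of the first four sites. This changes $\sum_ia_ix_i$ by a vector of norm at most $\sqrt2N/8$. The vectors $(-1,-1)$ and $(1,-1)$ are orthogonal, and each of these two sites retains at least $7N/8$ unreplaced points. So balance can be restored by changing the entries at those points by at most $1/7$, which keeps them in $(0,1)$.

Let $y_+$ and $y_-$ be the responses in $Y'$ at $(2N,3N)$ and $(-2N,3N)$. By reflecting the responses or the first covariate, we need only consider two cases.

*Case 1: $y_+,y_-\ge0$.* Use $a^{(1)}$, overwritten by $1(Y_i'>0)$. The objective of Lemma 1 is at most $\|Y\|_1$ at the zero fit. So a regression quantile at level $1-\bar a$ has bounded fitted values at $(\pm1,-1)$ and $(0,1)$, and its slope is bounded.

*Case 2: $y_+\ge0\ge y_-$.* Let $g$ be the affine function that vanishes at the three bottom sites and equals $y_+$ at the two leverage points. It is nonnegative on the design. Use $a^{(2)}$, overwritten by $1\{Y_i'>g(x_i)\}$. The objective of Lemma 1 is at most $\|Y\|_1$ at $g$. So a regression quantile at level $1-\bar a$ is within a bounded distance of $g$ at $(\pm1,-1)$ and $(2N,3N)$. Its slope is therefore
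$$\big(0,\ y_+/(3N+1)\big)+O(1).$$
Reflecting both the responses and the first covariate gives another regression quantile, with slope $(0,\ y_-/(3N+1))+O(1)$. Since $y_+\ge0\ge y_-$, a convex combination of the two slopes is bounded.

Only finitely many vectors $a$ are used, so these bounds are uniform over the contamination. ∎
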